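# Exact Worst-Case Information Gain for Discrete Bayesian Sequence Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected information gain of a Bayesian sequence predictor measures how much it expects to learn from the next symbol. Averaged over the prior, these gains add up to at most the entropy of the prior, but under the true measure their sum can be far larger. We determine its worst-case mean and quantiles exactly, for every prior on a countable class. For the uniform prior on $K$ models the worst-case $(1-\delta)$-quantile is $\ln K\cdot\ln(K/\delta)$ plus an explicit term smaller than $\pi^2/6$. We then optimise the prior. On an infinite class the best asymptotic guarantee for the $k$th model is $2\ln^2k$, attained by inverse-square weights. The results give the exact asymptotic cost of experimenting until the expected gain is small.

**Keywords.** Bayesian sequence prediction; information gain; sharp martingale inequalities; choice of prior; exploration.

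## 1 Introduction

A Bayesian predictor observes a sequence drawn from an unknown member $\mu$ of a countable class $\mathcal M$, on which it has a prior $w$. Before each symbol it can compute its expected information gain $c_t$, the mutual information between the model and that symbol under the current posterior [Lin56]. Unlike the prediction error, $c_t$ does not depend on $\mu$. It is therefore used to build confidence bounds [LHS13] and to decide when to explore [OLH13, CVH20]. The cost of such methods is governed by the total $C_\infty=\sum_tc_t$.

The predictor itself expects $C_\infty$ to be at most the entropy $\mathrm{Ent}(w)$. The true measure, however, can keep it waiting for information that never arrives. We ask how large $C_\infty$ can be made for a given prior, and which prior is least exposed.

Lattimore, Hutter and Sunehag [LHS13] proved that $\mathbb E_\mu C_\infty\le\mathrm{Ent}(w)/w_\mu$. For the uniform prior on $K$ models they placed the worst case between $\frac12\ln^2K-1$ and $6\ln^2K+14\ln K+8$. Their tail bounds for this sum come from Markov's inequality. The closest other work is Poland's analysis of stochastic model selection [Pol06], which gives expected error bounds of order $\Pi\cdot\ln(1/w_\mu)$. Here $\Pi$ is the largest posterior entropy obtainable by lowering the weights of false models. For polynomially decaying priors this already has order $\ln^2(1/w_\mu)$. Neither paper identifies the exact worst case.

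We show that it is described by one function,
$$
V(m):=\int_0^1\ln\left(1+\frac{\sum_\nu\min\{w_\nu,\lambda\}-\lambda}{\max\{m,\lambda\}}\right)\frac{d\lambda}{\lambda},\qquad m\in(0,1].
$$
Over all classes with prior $w$, the supremum of $\mathbb E_\mu C_\infty$ is $V(w_\mu)$, and the worst-case $(1-\delta)$-quantile is $V(\delta w_\mu)$.

There are three main sections. Section 3 proves these statements and also finds the extremal law of $C_\infty$ when the model is drawn from the prior. Section 4 evaluates $V$, optimises the prior and obtains a sharp trade-off between information gain and the usual bound on prediction error. Section 5 applies the results to exploration and to confidence bounds.

## 2 Notation

Logarithms are natural. We write $a\vee b=\max\{a,b\}$ and $a^+=a\vee0$. The alphabet $\mathcal A$ is finite or countable. For a probability measure $\rho$ on $\mathcal A^\infty$, $\rho(x)$ is the probability that the sequence $\omega$ begins with the string $x$, and $\rho(a|x)=\rho(xa)/\rho(x)$.

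**Bayes mixture.** A prior $w$ is a positive probability vector on a countable index set with at least two elements. A class $\mathcal M$ assigns a probability measure $\nu$ to each index, and we identify the two in the notation. The mixture is $\xi=\sum_\nu w_\nu\nu$ and the posterior is $w_\nu(x)=w_\nu\nu(x)/\xi(x)$. The entropy of a probability vector $p$ is $\mathrm{Ent}(p)=-\sum_\nu p_\nu\ln p_\nu$.

**Information gain.** Let $c_t:=c(\omega_{<t})$, where
$$
c(x):=\sum_a\xi(a|x)\sum_\nu w_\nu(xa)\ln\frac{w_\nu(xa)}{w_\nu(x)}. \tag{1}
$$
Each inner sum is non-negative. If $\mathrm{Ent}(w(x))$ is finite, then
$$
c(x)=\mathrm{Ent}(w(x))-\sum_a\xi(a|x)\,\mathrm{Ent}(w(xa)). \tag{2}
$$

**Profiles.** Let $q$ be a non-negative vector with total mass $|q|\in(0,\infty)$. Its profile is
$$
s_q(\lambda):=\Big(\sum_\nu\min\{q_\nu,\lambda\}-\lambda\Big)^+,\qquad\lambda>0.
$$
The expression in brackets is non-negative exactly when $\lambda\le|q|$. Since $\int_0^{|q|}\min\{q_\nu,\lambda\}\,d\lambda/\lambda=q_\nu+q_\nu\ln(|q|/q_\nu)$, we have
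$$
\int_0^\infty s_q(\lambda)\frac{d\lambda}\lambda=|q|\,\mathrm{Ent}(q/|q|). \tag{3}
$$

For the prior, put $M(\lambda):=\sum_\nu\min\{w_\nu,\lambda\}$. This function increases continuously and strictly from $0$ to $1$ on $[0,\max_\nu w_\nu]$. Let $v\mapsto\lambda_v$ be its inverse, and define
$$
f(v):=\ln\frac v{\lambda_v},\qquad Z(m):=\int_m^1\frac{f(v)}v\,dv,\qquad W(m):=\int_0^1\frac{f(v)}{m\vee v}\,dv=\frac1m\int_0^mZ(v)\,dv.
$$
The function $f$ is positive and continuous on $(0,1]$. The conditions $\lambda\le v\le M(\lambda)$ and $\lambda_v\le\lambda\le v$ are equivalent. So for measurable $\phi\ge0$,
$$
\int_0^1\int_\lambda^{M(\lambda)}\phi(v)\,dv\,\frac{d\lambda}\lambda=\int_0^1\phi(v)f(v)\,dv. \tag{4}
$$
The logarithm in the definition of $V$ equals $\int_\lambda^{M(\lambda)}dv/(v+(m-\lambda)^+)$. It is at most $\int_\lambda^{M(\lambda)}dv/(m\vee v)$ and at least $\ln\frac{m\vee M(\lambda)}{m\vee\lambda}$. Hence (4) gives
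$$
Z(m)\le V(m)\le W(m)=Z(m)+\frac1m\int_0^mf(v)\,dv. \tag{5}
$$

## 3 Concentration

Our main result bounds the mean and every quantile of $C_\infty$.

**Theorem 1.** *For all $\mu\in\mathcal M$ and $\delta\in(0,1]$,*
$$
\mathbb E_\mu C_\infty\le V(w_\mu)\qquad\text{and}\qquad\mu\big(C_\infty>V(\delta w_\mu)\big)<\delta.
$$

By (3) we have $\ln2\cdot\mathrm{Ent}(w)\le V(m)\le\mathrm{Ent}(w)/m$. Thus $V$ is finite exactly when the entropy is, and Theorem 1 contains the bound of [LHS13]. We derive it from a statement in which the data may come from outside the class.

**Theorem 2.** *Let $\rho$ be any probability measure on $\mathcal A^\infty$ and let $m\in(0,1]$.*

1. *If $m\rho(x)\le\max_\nu w_\nu\nu(x)$ for all $x$, then $\mathbb E_\rho C_\infty\le V(m)$.*
2. *If $m\rho(x)\le\xi(x)$ for all $x$, then $\mathbb E_\rho C_\infty\le W(m)$.*

The proof exhibits a potential whose expected decrease pays for $c_t$. This is the strategy of [Pol06], and of Burkholder's method for sharp martingale inequalities [Bur84]. The new step is to split the entropy into levels by (3) and give each level its own potential.

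*Proof.* Assume $\mathrm{Ent}(w)<\infty$, since otherwise both bounds are infinite. Define
$$
g_\lambda(z):=\begin{cases}z+(m\vee\lambda)&\text{in part 1,}\\ m\vee(z+\lambda)&\text{in part 2,}\end{cases}
\qquad\qquad
\Psi(q):=\int_0^\infty\int_0^{s_q(\lambda)}\frac{dz}{g_\lambda(z)}\,\frac{d\lambda}\lambda.
$$
Then $\Psi(w)=V(m)$ in part 1, and $\Psi(w)=W(m)$ in part 2 by (4).

For $x$ with $\rho(x)>0$ let $q_\nu(x):=w_\nu\nu(x)/\rho(x)$. Fix such an $x$, draw $a$ from $\rho(\cdot|x)$, and let $\mathbb E$ be the expectation over $a$. Abbreviate
$$
q=q(x),\quad q'=q(xa),\quad u=|q|,\quad u'=|q'|,\quad s=s_q(\lambda),\quad s'=s_{q'}(\lambda).
$$
Note that $\mathbb Eq'_\nu\le q_\nu$ for every $\nu$. Let $q_\kappa$ be a largest coordinate of $q$. The hypothesis says that $m\le q_\kappa$ in part 1 and that $m\le u$ in part 2. We claim, and prove below, that for every $\lambda>0$
$$
\big(s-\mathbb Es'\big)\big(u-g_\lambda(s)\big)\ge0. \tag{$\star$}
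$$

Profiles are monotone in the vector and $w(x)\le w/\xi(x)$, so $w(x)=q/u$ has finite entropy by (3). Therefore
$$
\begin{aligned}
c(x)&\overset{(a)}\le\mathrm{Ent}(q/u)-\mathbb E\Big[\frac{u'}u\,\mathrm{Ent}(q'/u')\Big]
\overset{(b)}=\int_0^\infty\frac{s-\mathbb Es'}u\,\frac{d\lambda}\lambda\\
&\overset{(c)}\le\int_0^\infty\frac{s-\mathbb Es'}{g_\lambda(s)}\,\frac{d\lambda}\lambda
\overset{(d)}\le\Psi(q)-\mathbb E\Psi(q').
\end{aligned}
$$
For (a), drop from (2) the symbols with $\rho(a|x)=0$ and use $\xi(a|x)=\rho(a|x)u'/u$ for the others. Step (b) is (3) and step (c) is $(\star)$. For (d), $g_\lambda$ is non-decreasing, so $r\mapsto\int_0^rdz/g_\lambda(z)$ is concave and lies below its tangent at $s$. All the integrals converge absolutely, because $g_\lambda\ge m$ and because (a) and $c(x)\ge0$ imply $\int\mathbb Es'\,d\lambda/\lambda\le\int s\,d\lambda/\lambda<\infty$.

At the empty string $q=w$. Since $\Psi\ge0$, summing over time gives $\mathbb E_\rho\sum_{t\le n}c_t\le\Psi(w)$ for all $n$. Both parts follow by monotone convergence.

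It remains to prove $(\star)$. There are three cases.

*Case $\lambda\le q_\kappa$.* By Jensen's inequality,
$$
\mathbb Es'\le\mathbb E\sum_{\nu\ne\kappa}\min\{q'_\nu,\lambda\}\le\sum_{\nu\ne\kappa}\min\{q_\nu,\lambda\}=s.
$$
Also $s\le u-q_\kappa$, which gives $g_\lambda(s)\le u$ in both parts. Both factors are non-negative.

*Case $q_\kappa<\lambda\le u$.* Here $s=u-\lambda$. In part 1 we have $m<\lambda$ and in part 2 we have $m\le u$. Either way $g_\lambda(s)=u$, so the second factor is zero.

*Case $\lambda>u$.* Here $s=0\le\mathbb Es'$ and $g_\lambda(s)\ge\lambda>u$. Both factors are non-positive. ∎

*Proof of Theorem 1.* The first claim is part 1 of Theorem 2 with $\rho=\mu$ and $m=w_\mu$. For the second, suppose that $A=\{C_\infty>V(\delta w_\mu)\}$ has $\mu(A)\ge\delta$. Then $\rho=\mu(\cdot|A)$ satisfies the hypothesis of part 1 with $m=\delta w_\mu$. But $\mathbb E_\rho C_\infty>V(m)$, a contradiction. ∎

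Neither bound in Theorem 1 can be lowered, whatever the prior and the confidence level.

**Proposition 3.** *Fix a prior $w$, an index $\mu$, a level $\delta\in(0,1]$ and a number $z<V(\delta w_\mu)$. For every sufficiently small $\varepsilon>0$ there are a class over $\{0,1\}$ and an $n>z/\varepsilon$ such that*
$$
\mu\big(c_t\ge\varepsilon\text{ for all }t\le n\big)\ge\delta.
$$
*In particular $\mu(C_\infty>z)\ge\delta$. Taking $\delta=1$ gives $\sup_{\mathcal M}\mathbb E_\mu C_\infty=V(w_\mu)$.*

The proof is in Appendix B. In the extremal classes the currently heaviest models take turns at having a small chance to reveal themselves. While none does, their weights sink together under a falling ceiling $\lambda$.

The same construction is extremal when the model is drawn from the prior.

**Theorem 4.** *If $\mathrm{Ent}(w)<\infty$ and $\Phi:[0,\infty)\to[0,\infty)$ is convex and non-decreasing, then*
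$$
\sup_{\mathcal M}\mathbb E_\xi\Phi(C_\infty)=\int_0^1\Phi(Z(v))\,dv.
$$
*The bound $W(m)$ in Theorem 2 is also the smallest possible.*

*Proof.* Let $z\ge0$, $A=\{C_\infty>z\}$ and $m=\xi(A)$. If $m>0$, part 2 of Theorem 2 applies to $\rho=\xi(\cdot|A)$ and gives
$$
\mathbb E_\xi(C_\infty-z)^+\le m\big(W(m)-z\big)=\int_0^m\big(Z(v)-z\big)\,dv\le\int_0^1\big(Z(v)-z\big)^+dv.
$$
The outer inequality is trivial if $m=0$. Every admissible $\Phi$ equals $\Phi(0)+\int(\,\cdot-z)^+\pi(dz)$ for some measure $\pi$ on $[0,\infty)$, so the upper bound follows. The lower bounds are proved in Appendix B. ∎

For the uniform prior $Z(v)=\ln K\cdot\ln(1/v)$. Theorem 4 then gives $\mathbb E_\xi C_\infty^n\le n!\ln^nK$, which is an instance of the classical energy inequality for increasing processes [Gar73].

## 4 Priors

We now ask which prior gives the best guarantee. For finite classes the answer is explicit.

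**Theorem 5.** *For the uniform prior on $K$ models,*
$$
V(\delta/K)=\ln K\cdot\ln\frac K\delta+\int_0^{\ln K}\frac{y\,dy}{e^y-1}.
$$
*The last term increases to $\pi^2/6$ as $K\to\infty$. No prior on $K$ models has a smaller value of $\max_\mu V(\delta w_\mu)$.*

*Proof.* Here $M(\lambda)=\min\{K\lambda,1\}$. Splitting the integral at $\delta/K$ and $1/K$ gives
$$
V(\delta/K)=\int_0^{K-1}\frac{\ln(1+z)}z\,dz+\ln K\cdot\ln\frac1\delta+\frac12\ln^2K.
$$
Substituting $z=e^y-1$ yields the formula.

For the last claim, write $\Psi_m$ for the potential in part 1 of Theorem 2. It is monotone in $q$ and satisfies $\Psi_{rm}(rq)=\Psi_m(q)$ for $r>0$. If $\mu$ has the smallest weight, then
$$
V(\delta w_\mu)=\Psi_{\delta w_\mu}(w)\ge\Psi_{\delta w_\mu}(w_\mu,\dots,w_\mu)=\Psi_{\delta/K}(1/K,\dots,1/K).\qquad∎
$$

For infinite classes the growth of $V$ can be read from (5). Figure 1 gives three examples. In each row $M$ is estimated by splitting its sum where $w_k$ falls below $\lambda$, and $f$ is obtained by inverting $M$. The last row shows that the exponent of $1/w_\mu$ in the bound of [LHS13] cannot be reduced assuming finite entropy alone.

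| $w_k\propto$ | order of $M(\lambda)$ | $f(v)$ as $v\to0$ | $V(m)$ as $m\to0$ |
|---|---|---|---|
| $2^{-k}$ | $\lambda\ln(e/\lambda)$ | $\ln\ln\frac1v+O(1)$ | $L\ln L+O(L)$ |
| $k^{-a}$, $a>1$ | $\lambda^{1-1/a}$ | $\frac1{a-1}\ln\frac1v+O(1)$ | $\frac{L^2}{2(a-1)}+O(L)$ |
| $\frac1{k\ln^b(k+1)}$, $b>2$ | $\ln^{1-b}(e/\lambda)$ | $\Theta(v^{-1/(b-1)})$ | $\Theta(m^{-1/(b-1)})$ |

*Figure 1: Worst-case information gain, with $L=\ln(1/m)$.*

If the $k$th model is true, the expected cumulative KL error of $\xi$ is at most $\ln(1/w_k)$ [Sol78]. This favours priors that decay as slowly as possible. The information gain does not. For a prior on $\{1,2,\dots\}$ define
$$
\alpha:=\limsup_{k\to\infty}\frac{\ln(1/w_k)}{\ln k}\in[1,\infty],\qquad\qquad\gamma:=\limsup_{k\to\infty}\frac{V(w_k)}{\ln^2k}.
$$

**Theorem 6.** *Every prior satisfies*
$$
\gamma\ge\frac{\alpha^2}{2(\alpha-1)}\ge2,
$$
*where the middle term is read as $\infty$ for $\alpha\in\{1,\infty\}$. The first inequality is an equality for $w_k\propto k^{-\alpha}$ with $1<\alpha<\infty$. In particular, the least possible $\gamma$ is $2$, it is attained by $w_k\propto k^{-2}$, and it requires $\alpha=2$.*

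*Proof.* The equality follows from Figure 1, and the second inequality is $(\alpha-2)^2\ge0$. For the first, let $\sigma:=\liminf_{m\to0}Z(m)/\ln^2m$. Since $w_k\to0$ and $V\ge Z$,
$$
\gamma\ge\sigma\alpha^2\quad\text{whenever }\sigma>0. \tag{6}
$$

Suppose first that $\alpha<a<\infty$. For some $B>0$ we have $w_k\ge Bk^{-a}$ for all $k$, so $M(\lambda)/\lambda\ge\lfloor(B/\lambda)^{1/a}\rfloor$. Taking $\lambda=\lambda_v=ve^{-f(v)}$ gives
$$
f(v)\ge\frac{\ln(1/v)+f(v)}a-O(1).
$$
Thus $f(v)\ge\frac1{a-1}\ln\frac1v-O(1)$ and $\sigma\ge\frac1{2(a-1)}$. Apply (6) and let $a\downarrow\alpha$.

Now let $\alpha=\infty$ and suppose that $\gamma<B<\infty$. At most $M(\lambda_v)/\lambda_v=e^{f(v)}$ models have weight $\lambda_v$ or more. So some $k\le e^{f(v)}+1$ has $w_k<\lambda_v\le v$. As $v\to0$ this $k$ tends to infinity, and hence so does $f(v)$. Therefore, for all small $v$,
$$
Z(v)\le Z(w_k)\le V(w_k)\le Bf(v)^2.
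$$
The function $F(y):=Z(e^{-y})$ has derivative $f(e^{-y})$, so $(\sqrt F)'\ge1/(2\sqrt B)$ for large $y$. It follows that $\sigma\ge1/(4B)$. Then (6) gives $\gamma=\infty$, a contradiction. ∎

Theorems 5 and 6 show that having no bound on the index of the true model costs exactly a factor of two asymptotically. They also show that a prediction bound of $(1+o(1))\ln k$ rules out any $O(\ln^2k)$ guarantee on the information gain.

## 5 Exploration

Suppose that in each round an agent selects an experiment, possibly at random, and observes its outcome. Treat the pair as one symbol. Together with the agent's policy, each hypothesis defines a measure on sequences. The policy cancels from the posterior, so $c_t$ is the average, over the agent's choice, of the expected gain of the chosen experiment. Theorem 1 therefore holds for every policy.

**Theorem 7.** *Each of the following holds with $\mu$-probability greater than $1-\delta$.*

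1. *An agent that runs an experiment of expected gain at least $\varepsilon$ whenever one is available does so at most $V(\delta w_\mu)/\varepsilon$ times.*
2. *An agent that in round $t$ runs an experiment of expected gain $I_t$ with probability $p_t\le\eta I_t$ has $\sum_tp_t^2\le\eta V(\delta w_\mu)$.*

*Proof.* In part 1 every counted round has $c_t\ge\varepsilon$. In part 2, $c_t\ge p_tI_t\ge p_t^2/\eta$. Now apply Theorem 1. ∎

By Proposition 3, the first bound is exact up to a factor $1+o(1)$ as $\varepsilon\to0$. This is so even for an agent that just reads symbols until $c_t<\varepsilon$. With $K$ equally likely models that agent expects to stop within $\ln K/\varepsilon$ steps. For small $\varepsilon$ it can be made, with $\mu$-probability one, to take more than $\ln^2K/\varepsilon$.

The second rule is the one by which the agent of [CVH20] defers to a mentor. It is shown there that $\mathbb E_\mu\sum_tp_t^2$ is finite when the entropy is. Suppose the hypotheses have prefix codes of lengths $\ell_\nu$, and $w_\nu\propto2^{-a\ell_\nu}$ with $a>1$. Then $M(\lambda)\le\lambda^{1-1/a}\sum_\nu w_\nu^{1/a}$, and the sum is finite by Kraft's inequality. By (5), the bound in part 2 is $O(\eta(\ell_\mu+\ln\frac1\delta)^2)$, with a constant depending only on the prior. The bound $\mathrm{Ent}(w)/w_\mu$ is exponential in $\ell_\mu$.

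The upper confidence bound on the KL error in [LHS13] is $\hat d_t=c_t/(\delta w_\mu)$. Its sum was bounded there, with probability $1-\delta$, by $\mathrm{Ent}(w)/(\delta w_\mu)^2$, and by $O(K\ln^2K/\delta^2)$ for the uniform prior. Theorem 1 and Proposition 3 show that the exact worst-case quantile is $V(\delta w_\mu)/(\delta w_\mu)$.

When the entropy is infinite, Proposition 3 shows that no bound on $C_\infty$ holds for all classes. On a finite alphabet the threshold rule still stops exploring.

**Proposition 8.** *Let $2\le|\mathcal A|<\infty$ and let $w$ be any prior on an infinite class. Choose a cofinite set $T\subset\mathcal M\setminus\{\mu\}$ of total weight $w_T\le\varepsilon\delta w_\mu/(2\ln|\mathcal A|)$. Let $V_T$ be the function $V$ of the finite prior obtained by merging $T$ into one index. With $\mu$-probability at least $1-2\delta$, we have $c_t\ge\varepsilon$ at most $2V_T(\delta w_\mu)/\varepsilon$ times. Consequently $c_t\to0$ almost surely.*

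*Proof.* Replace the models in $T$ by $\nu_T=\sum_{\nu\in T}w_\nu\nu/w_T$, which leaves $\xi$ unchanged. Let $c'$ be the gain in the merged class and $w_T(x)$ the posterior weight of $T$. The chain rule for mutual information gives
$$
c(x)\le c'(x)+w_T(x)\ln|\mathcal A|.
$$
By Ville's inequality [Vil39], with probability at least $1-\delta$ we have $\nu_T(\omega_{<t})/\mu(\omega_{<t})\le1/\delta$ for all $t$. Then $w_T(\omega_{<t})\le w_T/(\delta w_\mu)$, so $c_t\le c'_t+\varepsilon/2$. Apply Theorem 1 to the merged class. ∎

The alphabet must be finite here. Let $\mu$ emit only zeros, and let the $k$th false model emit $0$ or $k$ by independent fair coin flips. If the entropy is infinite, then (1) gives $c_t=\infty$ for all $t$.

## 6 Conclusions

The worst-case mean and all worst-case quantiles of the cumulative information gain are values of one function of the prior. Asking for confidence $1-\delta$ simply changes its argument from $w_\mu$ to $\delta w_\mu$. Because the constants are exact, priors can be compared, and the best decay rate for this purpose is $k^{-2}$ rather than the slower rates that prediction favours.

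Two questions remain. The realised gain, which is the inner sum in (1) at the observed symbol, is the reward of a knowledge-seeking agent [OLH13]. Its sum has the same mean as $C_\infty$ under $\xi$ but not under $\mu$, and we do not know its exact worst case. Also, our extremal classes are generally non-stationary. For the mean under the uniform prior, i.i.d. classes are equally bad (Appendix B). We have not determined the i.i.d. worst case for other priors.

## A Technical Lemma

Fix an index $\mu$ and a number $y\in[0,w_\mu]$. Define
$$
v(\lambda):=M(\lambda)+(y-\lambda)^+,\qquad\qquad I(\beta):=\int_\beta^1\ln\frac{v(\lambda)}\lambda\;d\ln v(\lambda).
$$
Here $v(\lambda)$ is the mass of the vector $r(\lambda)$ with coordinates
$$
r_\mu(\lambda)=y\vee\min\{w_\mu,\lambda\},\qquad r_\nu(\lambda)=\min\{w_\nu,\lambda\}\quad(\nu\ne\mu).
$$
So $v$ is continuous and non-decreasing, and $\lambda\le v(\lambda)\le1$ on $[0,1]$.

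**Lemma 9.** *Let $b\in(0,1)$ and $\eta>0$. For every sufficiently fine grid $1=\beta_0>\dots>\beta_J=b$, and then every sufficiently small $\varepsilon$, there are a binary class with prior $w$ and times $0=n_0\le\dots\le n_J$ with the following properties. We have $c(1^{t-1})\ge\varepsilon$ for all $t\le n_J$, and for every $j$,*
$$
\varepsilon n_j\ge I(\beta_j)-\eta,\qquad\xi(1^{n_j})\ge v(\beta_j),\qquad w_\mu\mu(1^{n_j})\ge y.
$$

*Proof.* We first construct a decreasing sequence of positive vectors $q^0,q^1,\dots$ starting at $q^0=w=r(1)$. A step lowers one coordinate from $p$ to $p-\Delta$. If the total mass before the step is $u$, we choose $\Delta$ by
$$
\frac\Delta u\ln\frac up=\varepsilon. \tag{7}
$$
In stage $j$, take in turn each $\nu$ with $r_\nu(\beta_j)<r_\nu(\beta_{j-1})$. Lower its coordinate by such steps until one more would take it below $r_\nu(\beta_j)$. Let $n_j$ be the total number of steps in stages $1,\dots,j$.

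Only the finitely many coordinates with $w_\nu>b$ ever move, and they stay at least $b$. Every coordinate stays at least $\min\{w_\nu,b\}$, and there are at least two coordinates. Hence $u/p$ is bounded and bounded away from $1$, so $\Delta=\Theta(\varepsilon)$ with constants depending only on $w$ and $b$. Stage $j$ therefore ends, with $q^{n_j}\ge r(\beta_j)$ coordinatewise and $|q^{n_j}|\le v(\beta_j)+O(\varepsilon)$.

During stage $j$ we have $v(\beta_j)\le u\le v(\beta_{j-1})+O(\varepsilon)$ and $p\le\beta_{j-1}+O(\varepsilon)$. Summing (7) over the stage gives
$$
\liminf_{\varepsilon\to0}\ \varepsilon(n_j-n_{j-1})\ge\frac{v(\beta_{j-1})-v(\beta_j)}{v(\beta_{j-1})}\left(\ln\frac{v(\beta_j)}{\beta_{j-1}}\right)^+.
$$
By uniform continuity on $[b,1]$, the sum of the right-hand sides over the first $j$ stages differs from $I(\beta_j)$ by an amount that tends to zero with the mesh, uniformly in $j$. This proves the bound on $\varepsilon n_j$.

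Now define the measures by $\nu(1|1^{t-1}):=q^t_\nu/q^{t-1}_\nu$ for $t\le n_J$. After the first zero, or after $1^{n_J}$, let the $k$th model emit $0^k1^\infty$, which makes the models distinct. Then $w_\nu\nu(1^t)=q^t_\nu$, and the two probability bounds follow from $q^{n_j}\ge r(\beta_j)$.

After $1^{t-1}$, only the model lowered in step $t$ can emit a zero. That symbol has $\xi$-probability $\Delta/u$ and raises the model's posterior weight from $p/u$ to $1$. Its term in (1) equals $\varepsilon$ by (7), so $c(1^{t-1})\ge\varepsilon$. ∎

## B Proofs of the Lower Bounds

*Proof of Proposition 3.* Take $y=m:=\delta w_\mu$. Then $v(\lambda)=M(\lambda)-\lambda+(m\vee\lambda)$, with $v(0)=m$ and $v(1)=1$. We have
$$
\begin{aligned}
I(0)&=\int_0^1\ln\frac1\lambda\;d\ln v(\lambda)+\int_0^1\ln v(\lambda)\;d\ln v(\lambda)\\
&\overset{(a)}=\int_0^1\ln\frac{v(\lambda)}m\,\frac{d\lambda}\lambda-\frac12\ln^2m
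\overset{(b)}=\int_0^1\ln\frac{v(\lambda)}{m\vee\lambda}\,\frac{d\lambda}\lambda=V(m).
\end{aligned}
$$
Step (a) uses Tonelli's theorem in the first integral and remains valid if that integral is infinite. Step (b) uses $\frac12\ln^2m=\int_0^1\ln\frac{m\vee\lambda}m\,\frac{d\lambda}\lambda$.

By monotone convergence we can choose $b$ and $\eta$ with $I(b)-\eta>z$. Lemma 9 with $n=n_J$ gives $\varepsilon n>z$ and $\mu(1^n)\ge\delta$. On every sequence beginning with $1^n$ we have $c_t\ge\varepsilon$ for all $t\le n$. ∎

*Proof of the lower bounds in Theorem 4.* Take $y=0$, so that $v=M$ and $I(\beta)=Z(M(\beta))$. Put $v_j=M(\beta_j)$. The class of Lemma 9 satisfies
$$
\xi\big(C_\infty\ge Z(v_j)-\eta\big)\ge v_j\qquad\text{for all }j.
$$
Let $Q$ be the non-increasing rearrangement of $C_\infty$ under $\xi$, a function on $(0,1)$. Then $Q\ge Z(v_j)-\eta$ on $(0,v_j)$. Choose a sequence of classes along which $b$, $\eta$ and the mesh tend to zero. Since $M$ and $Z$ are continuous, $\liminf Q\ge Z$ pointwise. Fatou's lemma gives
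$$
\liminf\mathbb E_\xi\Phi(C_\infty)=\liminf\int_0^1\Phi(Q(v))\,dv\ge\int_0^1\Phi(Z(v))\,dv.
$$
For the last claim, let $m\rho$ be the part of $\xi$ of mass $m$ on which $C_\infty$ is largest, taking a fraction of the boundary level set if necessary. Then $m\rho\le\xi$ and $\mathbb E_\rho C_\infty=\frac1m\int_0^mQ$. The lower limit of this is at least $\frac1m\int_0^mZ=W(m)$. ∎

**An i.i.d. example.** Let $w$ be uniform and $\mathcal A=\{0,\dots,K-1\}$. Let $\mu$ emit only zeros, and let the $k$th false model independently emit $k$ with probability $p$ and $0$ otherwise. Take $y=1/K$ and $\beta_t=(1-p)^t/K$. Keeping only the non-zero symbols in (1) gives
$$
c(0^t)\ge\frac{v(\beta_t)-v(\beta_{t+1})}{v(\beta_t)}\ln\frac{v(\beta_t)}{\beta_t}.
$$
These terms are non-negative and $v$ is constant on $[1/K,1]$. Their sum over $\beta_t\ge b$ therefore tends to $I(b)$ as $p\to0$, for each $b>0$. Hence $\mathbb E_\mu C_\infty$ tends to the worst-case value $I(0)=V(1/K)$.
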